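# Binary Inputs for the Identification of Monotone Wiener Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a binary input reveals about a Wiener system with an infinite impulse response and an unknown monotone nonlinearity. For a continuous, strictly increasing nonlinearity, the system is identifiable exactly when the reachable values of its linear part fill an interval. If the nonlinearity is also Lipschitz, MINLIP then converges without a model order or any stochastic assumption. This covers all rational systems whose poles have a product of modulus at least $1/2$, and that threshold is sharp. Next, suppose that no tap holds more than a small fraction $\kappa$ of the energy in itself and the smaller taps. Under disturbances bounded by $\sigma$, the best binary experiment of length $T$ has worst-case error of order $\sigma+T^{-2+\epsilon}$, or $\sigma+T^{-1+\epsilon}$ with a one-bit sensor. The loss $\epsilon$ is $e^{-\Theta(1/\kappa)}$. Coin flips and linear programming attain it, and no binary input design removes it.

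## 1 INTRODUCTION

Guarantees for Wiener systems with an unknown nonlinearity come mainly from (i) correlation and smoothing methods [3], (ii) comparisons of outputs under a monotonicity assumption [4, 5, 6], and (iii) minimization of a Lipschitz constant, the MINLIP principle of Pelckmans [1]. These analyses rely on input amplitudes that vary over a continuum.

The almost consistency result of [1] requires every regressor to have close neighbours, which fails for binary regressors. The effect of noise is left open there. Dai and Pelckmans [2] give another sufficient condition and show that no binary sequence satisfies it. For a finite impulse response (FIR) the obstruction is real: there are finitely many regressors, and their ordering generically determines only an open cone of filters. Yet binary signals are the standard test inputs, and on–off actuators permit nothing else.

This work shows that the obstruction disappears when the memory is infinite and fades slowly enough. There are three contributions.

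Section 2 characterizes identifiability from any finite number of equally spaced input levels and proves exact consistency of MINLIP. Section 3 treats arbitrary bounded disturbances. It gives a deterministic error bound for pseudo-random binary sequences (PRBS) and a much faster rate for random binary inputs. Section 4 gives a lower bound for every binary input.

The last two results combine as follows. Let $\mathcal E_p$ be the smallest worst-case error over all open-loop binary inputs and all estimators, on the classes of Definition 6 with $\kappa$ small and $D\ge C/\kappa$. For large $T$ and $\sigma\le1$,

$$c'\Big(\sigma+T^{-p(1-e^{-C/\kappa})}\Big)\le \mathcal E_p\le C'\Big(\sigma+\big(T^{-1}\log^6T\big)^{p(1-e^{-c/\kappa})}\Big).\tag{1}$$

Here $p=2$ for strictly increasing nonlinearities and $p=1$ when quantizers are allowed. The constants $c',C'$ depend on the class. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

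Some related results lie outside system identification. Mackenzie's theorem on qualitative probability [8] contains the uniqueness of a positive sequence, given the ordering of its subset sums, under the stronger condition $\chi\le1/3$ (see Definition 2). Kochov [9] treats geometric sequences. The two-level consequence of Lemma 1 also follows from a folklore connectedness criterion [10, Lemma 2.2]. For Bernoulli convolutions, upper small-ball bounds with a polynomially small loss in the exponent are in [11], lower bounds are in [12], and related entropy estimates are in [13]. Lemma 3 gives two-sided bounds with an exponentially small loss and needs no self-similarity.

## 2 Identification from Finitely Many Input Levels

### 2.1 The Model Class

**Definition 1 (Monotone Wiener System $(h,f)$).** Let $0\ne h=(h_k)_{k\ge1}\in\ell^1$ and let $f:\mathbb R\to\mathbb R$ be nondecreasing. For an input $u_0,u_1,\dots$, put $u_t=0$ for $t<0$ and $\mathbf u_t=(u_{t-1},u_{t-2},\dots)$. The output is
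$$y_t=f(\langle h,\mathbf u_t\rangle),\qquad t\ge1.$$
Vectors in $\mathbb R^d$ are padded with zeros, and $\delta_d=\sum_{k>d}|h_k|$ denotes the truncation error.

**Definition 2 (Dominance).** Rank the nonzero taps by modulus, and call these moduli $b_1\ge b_2\ge\cdots$. Put
$$r_m=\sum_{k>m}b_k,\qquad s_m^2=\sum_{k\ge m}b_k^2,\qquad \chi(h)=\sup_m\frac{b_m}{r_m},\qquad \kappa(h)=\sup_m\frac{b_m^2}{s_m^2}.$$
A FIR system has $\chi=\infty$ and $\kappa=1$.

Let $\mathcal A$ consist of $M\ge2$ equally spaced levels from $-1$ to $1$. The reachable set $\mathcal R=\{\langle h,x\rangle:x\in\mathcal A^{\mathbb N}\}$ is a compact subset of $I=[-\|h\|_1,\|h\|_1]$. Kakeya's criterion [7] reads
$$\mathcal R=I\iff\chi(h)\le M-1.\tag{2}$$
Indeed, $\mathcal R$ is an affine image of the set of sums $\sum n_kb_k$ with $n_k\in\{0,\dots,M-1\}$. If $\chi\le M-1$, the greedy expansion reaches every value. If $b_m>(M-1)r_m$, the values between these two numbers are missed.

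For rational systems, both dominance measures are controlled by the poles, whatever the zeros and the delay.

**Lemma 1 (Rational Systems).** Suppose $h_k=0$ for $k<n$ and $h_{n+j}=v^{\top}A^jw$ for $j\ge0$, where $A$ is real and stable and $\Pi=|\det A|>0$. Then
$$\chi(h)\le\Pi^{-1}-1,\qquad\kappa(h)\le1-\Pi^2.$$

**Proof:** Let $\zeta_i$ be the eigenvalues of $A$ and put $B(z)=\pm\prod_i(z-\zeta_i)/(1-\bar\zeta_iz)$, with the sign chosen so that $B(0)=-\Pi$. Let $G=\sum G_jz^j$ be $B$ times a function analytic in the unit disc. Cayley–Hamilton gives $G(A)=0$, so $\sum_jG_jh_{k+j}=0$ for $k\ge n$.

For $G=B$ we have $\sum|G_j|^2=1$. Cauchy–Schwarz gives $\Pi^2h_k^2\le(1-\Pi^2)\sum_{j>k}h_j^2$.

For $G=2B/(1-B)$, the function $1+G$ has positive real part and equals $(1-\Pi)/(1+\Pi)$ at zero. Carathéodory's inequality bounds each $|G_j|$, $j\ge1$, by twice this value. Since $|G_0|=2\Pi/(1+\Pi)$, we get $\Pi|h_k|\le(1-\Pi)\sum_{j>k}|h_j|$.

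Apply both inequalities to whichever of the $m$ largest taps comes last in time. Its modulus is at least $b_m$, and all later nonzero taps have rank above $m$. ∎

In particular, a stable, strictly proper continuous-time plant with poles $\nu_i$, sampled with a zero-order hold of period $\Delta$, has $\kappa\le2\Delta\sum_i|\operatorname{Re}\nu_i|$.

### 2.2 Identification by MINLIP

We use the constraints of [1] with the $\ell^1$ norm, which is the gain for bounded inputs.

**Definition 3 (Order-Free MINLIP).** The estimate $a_T$ is any solution of the linear program
$$\min_{a\in\mathbb R^T}\|a\|_1\quad\text{s.t.}\quad y_t-y_{t'}\le\langle a,\mathbf u_t-\mathbf u_{t'}\rangle\ \text{ whenever } y_t>y_{t'},\ t,t'\le T.\tag{3}$$

There are as many unknowns as samples, so model selection is left entirely to the objective.

### 2.3 Exact Consistency of MINLIP in the Noiseless Case

Fix $m\ge0$ and $x\in\mathcal A^{\mathbb N}$. Define $x^\pm$ by replacing $x_k$ with $\pm\operatorname{sgn}h_k$ at every tap of rank above $m$. We call $[\langle h,x^-\rangle,\langle h,x^+\rangle]$ an *$m$-interval*. It contains $\langle h,x\rangle$ and has length $2r_m$. For $a\in\ell^1$,
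$$\langle a,x^+-x^-\rangle=2\Sigma_m(a),\qquad \Sigma_m(a)=\sum_{\operatorname{rank}(k)>m}a_k\operatorname{sgn}h_k.\tag{4}$$
The key point is that this increment does not depend on $x$.

**Lemma 2 (Constant Slope).** Let $\chi(h)\le M-1$. Suppose that $a\in\ell^1$ satisfies $\langle a,x-x'\rangle\ge0$ for all $x,x'\in\mathcal A^{\mathbb N}$ with $\langle h,x-x'\rangle>0$. Then
$$g(z)=\min\{\langle a,x\rangle:x\in\mathcal A^{\mathbb N},\ \langle h,x\rangle=z\}$$
is nondecreasing on $I$, the limit $\alpha=\lim_m\Sigma_m(a)/r_m$ exists, and $g'=\alpha$ almost everywhere.

**Proof:** By (2), $g$ is defined on all of $I$. The hypothesis makes it nondecreasing and places $\langle a,x\rangle$ between its one-sided limits at $\langle h,x\rangle$. At an interior point $z=\langle h,x\rangle$ where $g$ is differentiable, it follows that
$$\langle a,x^\pm\rangle=g(z)+g'(z)(\langle h,x^\pm\rangle-z)+o(r_m).$$
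Subtracting and using (4) gives $\Sigma_m(a)/r_m\to g'(z)$. ∎

**Theorem 1 (Identifiability and Exact Consistency).** Let the input take values in $\mathcal A$ and contain every finite word over $\mathcal A$. Consider systems with continuous, strictly increasing nonlinearities. Call $(h,f)$ *identifiable* if every such system $(\tilde h,\tilde f)$ with the same output satisfies $\tilde h=\alpha h$ and $\tilde f(\alpha z)=f(z)$ on $I$, for some $\alpha>0$.

1. $(h,f)$ is identifiable if and only if $\chi(h)\le M-1$.
2. If $\chi(h)\le M-1$ and $f$ is Lipschitz on $I$ with least constant $L_0$, then $\|a_T-L_0h\|_1\to0$.
3. Every system of Lemma 1 with $\Pi\ge1/M$ is identifiable. In every order, the number $1/M$ cannot be lowered.

The minimization in (3) is essential. For $M=2$, $h_k=2^{-k}$ and $f(z)=z$, the wrong filter $2^{-k}+3^{-k}$ satisfies every constraint for all time.

**Proof:** Every $x\in\mathcal A^{\mathbb N}$ is a coordinatewise limit of regressors, and $\ell^1$ functionals are continuous under such limits.

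*Item 1.* Let $\chi\le M-1$. Equal outputs give $\tilde f(\langle\tilde h,x\rangle)=f(\langle h,x\rangle)$ for all $x$. So Lemma 2 applies to $a=\tilde h$, and $\langle a,x\rangle=g(\langle h,x\rangle)$ for every $x$.

Cover $[z,z']\subset I$ by a minimal family of $m$-intervals. No point is covered more than twice, so (4) gives
$$g(z')-g(z)\le2\,\frac{\Sigma_m(a)}{r_m}\,(z'-z+4r_m).$$
Letting $m\to\infty$ shows that $g$ is Lipschitz. It is also odd and strictly increasing, with $g'=\alpha$ almost everywhere. Hence $g(z)=\alpha z$ with $\alpha>0$, which proves identifiability.

If $\chi>M-1$, then $\mathcal R$ has a gap. The distance from $\langle h,\mathbf u_t\rangle$ to $\mathcal R$ tends to zero, so some open subinterval of the gap is never visited. There $f$ can be altered without changing the output.

*Item 2.* The truncation of $L_0h$ is feasible, so $\|a_T\|_1\le L_0\|h\|_1$. Let $a$ be a coordinatewise limit of a subsequence. It obeys the same norm bound. It also obeys all constraints, since each involves finitely many coordinates. Passing to limits of regressors gives
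$$f(\langle h,x\rangle)-f(\langle h,x'\rangle)\le\langle a,x-x'\rangle\quad\text{whenever }\langle h,x-x'\rangle>0.$$
So Lemma 2 applies and $g-f$ is nondecreasing. Therefore $\alpha\ge\operatorname{ess\,sup}f'=L_0$. For $z=\langle h,x\rangle>z'=\langle h,x'\rangle$ this yields
$$\langle a,x-x'\rangle\ge g(z-)-g(z'+)\ge L_0(z-z').$$
Taking $x,x'$ that differ only in coordinate $k$ gives $a_k\operatorname{sgn}h_k\ge L_0|h_k|$. The norm bound now forces $a=L_0h$. Thus the whole sequence converges coordinatewise, and the norm bound upgrades this to convergence in $\ell^1$.

*Item 3.* The first claim follows from Lemma 1. For the second, take the filter $q^{-1}/(1-\lambda q^{-n})$ of order $n$, where $q^{-1}$ is the backshift and $\Pi=\lambda\in(0,1/M)$.

Its outputs are sums $\sum_{j\ge0}\lambda^jx_j$. Here $x$ lies in the compact set of infinite words and zero-padded finite words. These sums are strictly ordered lexicographically, because $\lambda/(1-\lambda)<1/(M-1)$. The sums for two such values of $\lambda$ are therefore related by an increasing homeomorphism of compact sets. It extends to $\mathbb R$ and can be absorbed into $f$. So not even $\lambda$ is identifiable. ∎

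## 3 IDENTIFICATION WITH NOISY DATA

### 3.1 Model Class

From now on $u_t\in\{-1,1\}$ for $t\ge0$. As in [1], the noise enters before the nonlinearity and has no assumed distribution.

**Definition 4 (Noisy Wiener System).** The output is $y_t=f(\langle h,\mathbf u_t\rangle+e_t)$ for $1\le t\le T$, with $|e_t|\le\sigma$. The disturbance may depend on the entire input.

**Definition 5 ($\tau$-Concordance).** For $\tau\ge0$, a vector $a\in\mathbb R^d$ is $\tau$-concordant if $\langle a,\mathbf u_t-\mathbf u_{t'}\rangle\ge-\tau$ whenever $y_t>y_{t'}$.

The truncation of $h$ is $2(\sigma+\delta_d)$-concordant. To compute an estimate, minimize $\tau$ subject to $\|a\|_\infty=1$. This takes $2d$ linear programs, one for each face of the cube, and needs no knowledge of $\sigma$ or $f$. Once the first $d$ taps include a largest one, the optimum satisfies
$$\tau\le2(\sigma+\delta_d)/\|h\|_\infty.\tag{5}$$
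Rescaling the solution to unit $\ell^1$ or $\ell^2$ norm preserves (5).

### 3.2 Almost Consistency for Deterministic Inputs

**Theorem 2 (Stability).** Let $\|h\|_1=1$ and $\chi(h)\le\chi$, where $1/2\le\chi<1$. Let $f$ be strictly increasing, and let $u_0,\dots,u_{T-1}$ contain every binary word of length $d$. Then every $\tau$-concordant $a\in\mathbb R^d$ with $\|a\|_1=1$ satisfies
$$\|a-h\|_1\le C\Big(\tau+\frac{\sigma+\delta_d}{1-\chi}\Big)^{1/40}.$$

A maximal-length PRBS of period $2^{d+1}-1$ contains all words of length $d$. Without noise, it therefore identifies every system of Lemma 1 with $\Pi>1/2$ at a polynomial rate. The proof follows the pattern of a Harnack iteration: a multiple of $h$ can be subtracted from $a$ repeatedly while the ordering is approximately preserved.

**Proof:** Put $\omega=2\sigma+4\delta_d$ and $\omega'=16\omega/(1-\chi)$. We may assume $\tau+\omega'\le1/4$. Say that $v\in\ell^1$ has property $\mathrm P(\tau)$ if
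$$\langle h,x-x'\rangle>\omega\ \Longrightarrow\ \langle v,x-x'\rangle\ge-\tau\qquad\text{for all }x,x'\in\{\pm1\}^{\mathbb N}.$$
Every $x$ agrees with some regressor in its first $d$ coordinates, so $a$ has $\mathrm P(\tau)$. The first two steps hold for every value of $\tau\ge0$.

*Step 1: $\mathrm P(\tau)$ implies $\|v\|_1\le3\Sigma_0(v)+2\tau$.* Put $\varepsilon_k=\operatorname{sgn}h_k$ on the support of $h$. Elsewhere choose $\varepsilon_k=\pm1$ with $\varepsilon_kv_k\le0$. Write $v(F)=\sum_{k\in F}\varepsilon_kv_k$ and $N=\{k:\varepsilon_kv_k<0\}$.

The sets $F_1,F_2$ of taps of odd and even rank each carry at least $1/4$ of $\|h\|_1$. Flipping $\varepsilon$ on $F_i\cup N$ therefore gives $v(F_i\cup N)\ge-\tau/2$. Adding the two inequalities gives $|v(N)|\le\Sigma_0(v)+\tau$. The claim follows from $\|v\|_1\le\Sigma_0(v)+2|v(N)|$. In particular, $0<\Sigma_0(a)\le1$.

*Step 2: if $v$ has $\mathrm P(\tau)$ and $0\le\Sigma_0(v)\le1$, then $v-\Sigma_0(v)h/32$ has $\mathrm P(3\tau+\omega')$.* Let $L=\langle h,x-x'\rangle>\omega$. The case $L\le\omega'$ is immediate. Otherwise take the least $m$ with $r_m\le L/8$. Then
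$$r_m\ge r_{m-1}/2>L/16>\omega/(1-\chi).$$

The sequence $(b_1,\dots,b_m,\chi b_{m+1},\chi b_{m+2},\dots)$ satisfies criterion (2) with $M=2$. Hence consecutive centres of $m$-intervals are at most $2\chi r_m$ apart. Choose a shortest increasing chain of centres from the smallest to the largest, with steps of at most $2\chi r_m$. Any two successive steps total more than $r_m$, so the chain has $n\le4/r_m$ members.

Adjacent intervals in the chain overlap by at least $2(1-\chi)r_m>\omega$. Fix the coordinates outside the support of $h$ and telescope along the chain, using (4) on the intervals and $\mathrm P(\tau)$ on the overlaps. This gives $2\Sigma_0(v)\le n(2\Sigma_m(v)+\tau)$, and so
$$2\Sigma_m(v)+\tau\ge\Sigma_0(v)L/32.$$

Now take an $m$-interval containing the midpoint of $\langle h,x'\rangle$ and $\langle h,x\rangle$. It lies at distance at least $L/4>\omega$ from both. Therefore
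$$\langle v,x-x'\rangle\ge2\Sigma_m(v)-2\tau\ge\Sigma_0(v)L/32-3\tau,$$
as required.

*Step 3.* Apply Step 2 to $a$ a total of $j$ times, noting that $\Sigma_0(h)=1$. Then Step 1 gives an $\alpha_j\ge0$ with
$$\|a-\alpha_jh\|_1\le3(31/32)^j+2\cdot3^j(\tau+\omega').$$
The same bound holds for $|1-\alpha_j|$. Choose the largest $j$ with $(96/31)^j(\tau+\omega')\le1$. Since $\log(32/31)/\log(96/31)>1/40$, the theorem follows. ∎

### 3.3 Fast Rates for Random Binary Inputs

Waiting for every word is wasteful, because different words already produce nearly equal values of the linear part. To exploit this we must control the law of that value at every scale, although the law may be singular.

**Lemma 3 (Small Intervals).** Let $\|h\|_2=1$ and $\kappa(h)\le\kappa$. Let the $X_k$ be independent signs with $|\mathbb EX_k|\le1/2$. Put $S=\langle h,X-\mathbb EX\rangle$ and $\epsilon_0=e^{-1/(300\kappa)}$. For each $R\ge1$ there are $\kappa_R,c_R>0$ such that, if $\kappa\le\kappa_R$, every interval $J$ of length $\eta\in(0,1]$ satisfies
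$$\mathbb P(S\in J)\le C\eta^{1-\epsilon_0},\qquad\text{and}\qquad\mathbb P(S\in J)\ge c_R\eta^{1+\epsilon_0}\ \text{ if }J\subset[-R,R].$$

**Proof:** After reordering and changing signs we may take $h_k=b_k$. Note that $s_{k+1}^2\ge(1-\kappa)s_k^2$. Put $\theta=e^{-1/(256\kappa)}$ and $\lambda_m=\theta^{4m}$. Split the indices into the interleaved blocks
$$G_m=\{k\equiv m\ (\mathrm{mod}\ 2):\ \lambda_{m+2}<s_k\le\lambda_m\},\qquad m\ge0,$$
and add the remaining indices, the odd $k$ with $s_k>\lambda_1$, to $G_0$. Let $S_m$ be the part of $S$ indexed by $G_m$. Then $\sum_{G_m}b_k^2\le\lambda_m^2$ and $1/2\le\operatorname{Var}S_0\le1$.

*Step 1: each block is nearly smooth.* Fix $0<|\xi|\le1/\lambda_{m+2}$ and put $\Lambda=\min(\lambda_m^2,1/(\kappa\xi^2))$. Let $k_1$ be the first index with $s_k\le\lambda_m$ and $b_k|\xi|\le1$. Either $k_1=1$ or $s_{k_1-1}^2\ge\Lambda$. In both cases $s_{k_1+1}^2\ge(1-\kappa)^2\Lambda$. Also $\lambda_{m+2}^2\le\max(\theta^{16},\kappa)\Lambda$. Since the $b_k$ decrease,
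$$\sum_{k\in G_m,\ k\ge k_1}b_k^2\ge\tfrac12\big(s_{k_1+1}^2-\lambda_{m+2}^2\big)\ge\Lambda/4.$$
For $|y|\le1$ we have $|\mathbb Ee^{iyX_k}|^2\le1-\frac34\sin^2y\le e^{-y^2/2}$. So $Y=S_m/\lambda_m$ satisfies
$$|\mathbb Ee^{i\xi Y}|\le e^{-\xi^2/16}+\theta^{16}\qquad\text{for }|\xi|\le\theta^{-8}.$$

Let $V$ be independent of $Y$, with density proportional to $x^{-4}\sin^4(x/4)$. Its characteristic function vanishes outside $[-1,1]$, and $\mathbb E|V|<\infty$. By Fourier inversion, $Y+\theta^8V$ has a density $\varphi_m$ with $|\varphi_m|,|\varphi_m'|\le C$. It follows that $\mathbb P(Y\in J')\le C(|J'|+\theta^8)$ for every interval $J'$. Consequently
$$\Big|\mathbb P(Y\le x)-\int_{-\infty}^x\varphi_m\Big|\le\mathbb P\big(|Y-x|\le\theta^8|V|\big)\le C\theta^8.\tag{6}$$

*Step 2: passing uniformity to the next coarser scale.* Let $U_m$ be an independent uniform variable on $[0,\theta^2\lambda_m]$. By (6), the density of $(S_m+U_{m+1})/\lambda_m$ is
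$$\rho_m(x)=\theta^{-6}\,\mathbb P(x-\theta^6<Y\le x)=\varphi_m(x)+O(\theta^2).$$
Hoeffding's inequality gives $\rho_m(x)\le\theta^{-6}e^{-(|x|-1)^2/2}$ for $|x|\ge1$.

Take a grid of mesh $\theta^2$. Let $\rho^+$ equal the supremum of $\rho_m$ on each cell. Let $\rho^-$ equal its infimum on the cells inside $[-1/\theta,1/\theta]$, and zero elsewhere. The oscillation of $\rho_m$ on a cell is $O(\theta^2)$, so $\int(\rho^+-\rho^-)\le C\theta$.

A step function on the grid is a mixture of translates of one uniform law. Writing $\mathcal L$ for the law, we obtain
$$\gamma_m^-*\mathcal L(U_m)\ \le\ \mathcal L(S_m+U_{m+1})\ \le\ \gamma_m^+*\mathcal L(U_m).\tag{7}$$
The positive measures $\gamma_m^\pm$ have mass $1+O(\theta)$, and $\gamma_m^-$ is supported in $[-\lambda_m/\theta,\lambda_m/\theta]$.

*Step 3: iteration.* Apply (7) for $m=n,n-1,\dots,1$. The law of $S_0+\dots+S_n+U_{n+1}$ then lies between $\gamma^-*\rho_0$ and $\gamma^+*\rho_0$, where $\gamma^\pm=\gamma_1^\pm*\dots*\gamma_n^\pm$. The measure $\gamma^-$ is supported in $[-1,1]$.

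Since $b_k\le\sqrt\kappa$, the Berry–Esseen theorem puts the distribution function of $S_0$ within $C\sqrt\kappa$ of a centred normal one with variance in $[1/2,1]$. Average over intervals of length $\kappa^{1/4}$, using (6) and $|\varphi_0'|\le C$. This shows that $\rho_0$ is within $C\kappa^{1/4}$ of that normal density. Hence $\rho_0\le C$, and $\rho_0\ge2c_R$ on $[-R-2,R+2]$.

The remainder $\sum_{m>n}S_m$ lies in $[-1,1]$ with probability at least $1/2$. So the density of $S+U_{n+1}$ is at most $C(1+C\theta)^n$ everywhere, and at least $c_R(1-C\theta)^n$ on $[-R,R]$.

Take the least $n\ge0$ with $\theta^2\lambda_{n+1}\le\eta/2$, so that $n\le\log(2/\eta)$. If $J$ has left endpoint $v$, then
$$\mathbb P\big(S+U_{n+1}\in(v+\eta/2,v+\eta)\big)\le\mathbb P(S\in J)\le\mathbb P\big(S+U_{n+1}\in[v,v+2\eta]\big).$$
The lemma follows after adjusting $c_R$, because $C\theta\le\epsilon_0$ for small $\kappa$. ∎

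The next lemma says that a wrong filter still fluctuates in both directions when the output of the true filter is confined to a tiny interval. Its proof uses Montgomery-Smith's interpolation norm [14], taken modulo $h$.

**Lemma 4 (Transverse Fluctuation).** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\|h\|_2=1$, $\kappa(h)\le\kappa\le\kappa_0$ and $\epsilon_1=e^{-c/\kappa}$. Let $X$ consist of independent fair signs. For every $a\in\ell^1$ and $\eta\in(0,1]$ there is $\alpha\in\mathbb R$ such that $w=a-\alpha h$ satisfies
$$\mathbb P\big(\langle h,X\rangle\in J,\ \pm\langle w,X\rangle\ge\|w\|_2/8\big)\ge c\,\eta^{1+\epsilon_1}$$
for both signs and every interval $J\subset[-2,2]$ of length $\eta$.

**Proof:** By symmetry it suffices to treat the plus sign. For a parameter $\beta\ge1$ fixed below, put
$$K=\inf\{\|w'\|_1+\beta\|w''\|_2:\ a=\alpha h+w'+w'',\ \alpha\in\mathbb R\}.$$
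This is a seminorm of $a$. Hahn–Banach gives a sequence $\mu$ with
$$\|\mu\|_\infty\le1,\qquad\|\mu\|_2\le\beta,\qquad\langle h,\mu\rangle=0,\qquad\langle a,\mu\rangle=K.$$
Fix a decomposition of cost at most $2K$. (If $K=0$, then $a$ is a multiple of $h$ and we take $w'=w''=0$.) Then $w=w'+w''$ has $\|w\|_2\le2K$. Let $\mathbb Q$ be the product law with means $\mu_k/2$. Under $\mathbb Q$, the variable $Z=\langle h,X\rangle$ has mean zero and $\langle w,X\rangle$ has mean $K/2$.

Divide the nonzero taps into 192 classes by their rank modulo 192. Since $\sum_{j\ge0}b_{k+192j}^2\ge s_k^2/192$, each class has $\ell^2$ norm at least $1/20$, and its value of $\kappa(\cdot)$ is at most $192\kappa$. By Markov's inequality, some class $G$ satisfies both
$$\|w'_G\|_1\le\|w'\|_1/64,\qquad\|w''_G\|_2^2\le\|w''\|_2^2/64.$$
Write $Z=Z_1+Z_2$ and $\langle w,X\rangle=K/2+W_1+W_2$. Here the indices 1 and 2 denote the $\mathbb Q$-centred sums over $G$ and over its complement.

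Apply Lemma 3, with $R=500$ and $192\kappa$ in place of $\kappa$, to $G$ and to one other class. Let $\epsilon_0$ be the resulting exponent. Each $Z_i$ falls in a given interval of length $\eta$ with probability at most $C_1\eta^{1-\epsilon_0}$. For intervals inside $[-25,25]$, the probability for $Z_1$ is at least $c\eta^{1+\epsilon_0}$.

Cantelli's inequality gives $\mathbb Q(W_2\ge-K/8)\ge1/257$, and Chebyshev's gives $\mathbb Q(|Z_2|>23)\le1/529$. Conditioning on the coordinates outside $G$ therefore yields
$$\mathbb Q(Z\in J,\ W_2\ge-K/8)\ge c_1\eta^{1+\epsilon_0}.\tag{8}$$
The constants $c_1\le1\le C_1$ are absolute.

Factor $d\mathbb Q/d\mathbb P=L_1L_2$ over the two groups of coordinates. Consider the three events
$$W_1<-K/8,\qquad L_1>e^{\beta^2},\qquad L_2>e^{\beta^2}.$$
Each has $\mathbb Q$-probability at most $e^{-\beta^2/32}$. For the first, $w'_G$ contributes at most $K/16$ in modulus, and Hoeffding's inequality applies to $w''_G$, whose norm is at most $K/(4\beta)$. For the others, use $\mathbb E_{\mathbb Q}L_i\le\prod_k(1+\mu_k^2/4)\le e^{\beta^2/4}$.

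Each of these events depends on only one group. Its intersection with $\{Z\in J\}$ thus has probability at most $C_1\eta^{1-\epsilon_0}e^{-\beta^2/32}$. Choose $\beta$ so that $e^{\beta^2/32}=(6C_1/c_1)\eta^{-2\epsilon_0}$. Removing the three events from the event in (8) leaves $\mathbb Q$-probability at least $\frac12c_1\eta^{1+\epsilon_0}$.

On what remains, $\langle w,X\rangle\ge K/4\ge\|w\|_2/8$ and $d\mathbb Q/d\mathbb P\le e^{2\beta^2}$. Its $\mathbb P$-probability is therefore at least $c\eta^{1+129\epsilon_0}$. Finally, $129\epsilon_0\le e^{-c/\kappa}$ for small $\kappa$. ∎

**Definition 6 (System Classes).** The class $\mathcal H(\kappa,D)$ consists of all $h$ with $\|h\|_2=1$, $\kappa(h)\le\kappa$, and $\delta_d\le De^{-d/D}$ for all $d\ge0$. The class $\mathcal F_1$ consists of the nondecreasing $f$ with $f(-1)<f(1)$. The class $\mathcal F_2$ consists of those that are strictly increasing on $[-1,1]$.

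**Theorem 3 (Rate of Convergence).** There are absolute constants $c,C,\kappa_0>0$ such that the following holds. Let $\kappa\le\kappa_0$, $T\ge T_0(D)$ and $d=\lceil\log^2T\rceil$. Let the input consist of independent fair signs. With probability at least $1-T^{-2}$,
$$\|a-h\|_2\le C\Big(\sigma+\tau+\big(T^{-1}\log^6T\big)^{p(1-e^{-c/\kappa})}\Big)$$
simultaneously for $p\in\{1,2\}$, all $h\in\mathcal H(\kappa,D)$, all $f\in\mathcal F_p$, all $\sigma,\tau\ge0$, all disturbances bounded by $\sigma$, and all $\tau$-concordant $a\in\mathbb R^d$ with $\|a\|_2=1$.

One input thus serves the whole class, and no continuity of $f$ is needed. Since $\|h\|_\infty\ge1/D$, the estimator behind (5) gives the upper bound in (1). By Lemma 1, the theorem covers every stable, strictly proper rational plant that is sampled fast enough, with no exceptional pole locations.

**Proof:** Take $\kappa_0$ so small that $\epsilon_1\le1/10$ in Lemma 4. Put $\eta=(T^{-1}\log^6T)^{p(1-2\epsilon_1)}\ge T^{-2}$ and $n=\lfloor T/d\rfloor$. The first $d$ coordinates of $\mathbf u_d,\mathbf u_{2d},\dots,\mathbf u_{nd}$ involve disjoint parts of the input. Extend them to independent fair sequences $X^{(1)},\dots,X^{(n)}$.

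For large $T$ we have $\delta_d\le T^{-3}$ on $\mathcal H(\kappa,D)$. So the pairs $(h,a)$, with $a\in\mathbb R^d$ a unit vector, have a $T^{-2}$-net in $\ell^1$ consisting of at most $e^{C\log^3T}$ such pairs.

*Step 1: the data contain the required pairs.* Fix a net point $(h',a')$ and take $\alpha,w$ from Lemma 4. For the cells $J_j=[j\eta,(j+1)\eta)\subset[-2,2]$, put
$$E_j^\pm=\{x:\ \langle h',x\rangle\in J_j,\ \pm\langle w,x\rangle\ge\|w\|_2/8\}.$$
Each has probability at least $\pi_0=c\eta^{1+\epsilon_1}$. Call a set *visited* if it contains some $X^{(i)}$. Except with probability $e^{-c\log^4T}$, the following holds.

- If $p=1$, every $E_j^\pm$ is visited.
- If $p=2$, then for each integer $1\le l\le1/(2\eta)$ there is a $j$ with $J_j,J_{j+l}\subset[-\frac12,\frac12]$ such that $E_j^+$ and $E_{j+l}^-$ are both visited.

The first claim follows from $n\pi_0\ge c\log^4T$ and a union bound.

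For the second, fix $l$. There are $m\ge1/(3\eta)$ admissible values of $j$. Put $n'=\lfloor n/2\rfloor$ and note that $n'\pi_0\le1$. While fewer than $m/2$ of the disjoint sets $E_j^+$ have been visited, the next sample visits a new one with probability at least $m\pi_0/2$. By Chernoff's bound, the first $n'$ samples visit at least $n'm\pi_0/4$ of them, except with probability $e^{-n'm\pi_0/16}$. The next $n'$ samples miss all the corresponding $E_{j+l}^-$ with probability at most $e^{-n'^2m\pi_0^2/4}$. Since
$$n'm\pi_0\ge n'^2m\pi_0^2\ge c\log^8T,$$
a union bound over $l$ proves the claim.

A further union bound over the net and over $p$ leaves failure probability at most $T^{-2}$.

*Step 2: these pairs determine the filter.* Given $(h,a)$, take a nearest net point and put $\omega=\sigma+3\eta$. At time $id$, the argument of $f$ is within $\omega$ of $\langle h',X^{(i)}\rangle$. Also, $\langle a,\mathbf u_{id}\rangle$ is within $\eta$ of $\langle a',X^{(i)}\rangle$. We may assume that $\omega+\tau$ is below a small absolute constant, since $\|a-h\|_2\le2$.

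For every $\Delta\in[3\omega,1/4]$ there are samples $X,X'$ with
$$\Delta\le\langle h',X-X'\rangle\le\Delta+4\eta,\qquad\langle w,X-X'\rangle\le-\|w\|_2/4,$$
and with the output at $X$ strictly above the output at $X'$. For $p=2$, use $l=\lceil\Delta/\eta\rceil+1$. For $p=1$, let $z_0=\inf\{z:f(z)>f(-1)\}\in[-1,1]$, so that $f(z')<f(z)$ whenever $z'<z_0<z$. Then use the first cell to the right of $z_0+\Delta/2$ and the last cell to the left of $z_0-\Delta/2$.

Concordance now gives
$$\|w\|_2/4\le\tau+2\eta+\alpha\langle h',X-X'\rangle.$$
We have $\big||\alpha|-1\big|\le\|w\|_2$. The choice $\Delta=3\omega$ therefore yields $\|w\|_2\le C(\tau+\omega)$. The choice $\Delta=1/4$ yields $\alpha\ge-4(\tau+\omega)$, which excludes $\alpha$ near $-1$. Hence $\|a'-h'\|_2\le2\|w\|_2$. Returning from the net and decreasing $c$ completes the proof. ∎

The quadratic program of [1] attains this rate too, for a fixed system with $L_0$-Lipschitz $f$ and $\sigma=0$. It minimizes $\|a\|_2^2+\gamma\|\hat e\|_1$ over $a\in\mathbb R^d$ and $\hat e\in\mathbb R^T$, with $\hat e_t-\hat e_{t'}$ added to the right side of the constraints in (3). Take $\gamma=T^3$. Comparison with the truncation of $L_0h$ gives $\|\hat e\|_1\le L_0^2/\gamma+TL_0\delta_d=O(T^{-3})$. Any fixed pair of unequal outputs gives $1/\|a\|_2=O(\sqrt d)$. So the normalized solution is $O(T^{-2})$-concordant.

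## 4 Limits of Binary Experiments

For Gaussian $X$, Lemma 4 holds with $\epsilon_1=0$, simply by taking $w\perp h$. For two input levels the loss in the exponent is unavoidable, even if the input is designed.

**Theorem 4 (Lower Bound).** There is an absolute constant $C$ such that, for $0<\kappa\le1/2$ and $D\ge C/\kappa$, the following holds with some $c_\kappa>0$. For every binary input of length $T$, every $p\in\{1,2\}$ and every $\sigma\in[0,1]$, two systems in $\mathcal H(\kappa,D)\times\mathcal F_p$ produce identical outputs under suitable disturbances bounded by $\sigma$, while
$$\|h-h'\|_2\ge c_\kappa\Big(\sigma+T^{-p(1-e^{-C/\kappa})}\Big).$$

Every estimator errs by at least half this distance on one of the two systems. The proof uses an arithmetic resonance of the kind found by Erdős [15], and a Riesz product to locate an unusually long gap in the data.

**Proof:** Let $m=\lceil144/\kappa\rceil$. Define $g^v$ to have first tap $v\in[1/4,1]$, followed by levels $j=1,2,\dots$. Level $j$ consists of $m$ taps $\pm12^{-j}$, with independent fair signs. For every choice of signs, $\|g^v\|_2>1$ and $g^v/\|g^v\|_2\in\mathcal H(\kappa,D)$. For fixed signs, the $\ell^1$ and $\ell^2$ distances between two normalized filters are comparable to $|v-v'|$, with constants depending only on $\kappa$.

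*Step 1: a weight that the data avoid.* For $n\ge0$ put
$$\Phi(z)=\prod_{i=1}^n\big(1-\cos(2\pi12^{im}z)\big),\qquad\eta=12^{-(n+1)m}.$$
No nonempty signed sum of these frequencies vanishes, so $\Phi$ is a probability density on $\mathbb R/\mathbb Z$. Fix a vector $x$ with entries in $\{0,\pm1,\pm2\}$ and a number $|y|\le\eta$. Put $Z(x)=\sum_{k\ge2}g^v_kx_k$, which does not depend on $v$.

The $i$-th factor of $\Phi(Z(x)+y)$ depends only on the levels above $im$. Condition on the levels above $(i+1)m$. Together with $y$, they contribute to $12^{im}(Z(x)+y)$ a number $\psi$ with $|\psi|\le m12^{-m}\le1/6$. The conditional mean of the $i$-th cosine is thus at least
$$\cos(2\pi\psi)\prod_{j\ge1}\cos(4\pi12^{-j})^m\ge\tfrac12\,3^{-m}.$$
Taking conditional expectations successively for $i=1,\dots,n$ gives
$$\mathbb E\,\Phi(Z(x)+y)\le\big(1-\tfrac123^{-m}\big)^n\le2\eta^{\epsilon},\qquad\epsilon=\frac{3^{-m}}{2m\log12}.$$

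*Step 2: a long gap.* Given $N$ such vectors $x$, the expected $\Phi$-measure of the $\eta$-neighbourhood of the points $Z(x)$ is at most $4N\eta^{1+\epsilon}$. Choose the least $n$ that makes this smaller than 1. Then $\eta\ge c_\kappa N^{-1/(1+\epsilon)}$. For some choice of signs, there is a point $\zeta\in[0,1)$ at distance more than $\eta$ from every $Z(x)$, modulo 1.

*Step 3: two indistinguishable systems.* For $p=1$, use the $N=T$ regressors and $v=1$. Then $\langle g^1,\mathbf u_t\rangle\equiv Z(\mathbf u_t)$ modulo 1. So $g^1$ and $g^{1-\eta/4}$ give the same outputs through a one-bit sensor with threshold $\zeta$. After normalization, both thresholds lie in $[0,1)$.

For $p=2$, use the $N=T^2$ differences $x=\mathbf u_t-\mathbf u_{t'}$, which form a symmetric set. Choose $v\in[1/2,1]$ with $2v\equiv\zeta$ modulo 1. We have $\langle g^v,x\rangle=Z(x)+vx_1$ with $x_1\in\{0,\pm2\}$. This number either does not depend on $v$ or has modulus above $\eta$. Replacing $v$ by $v-\eta/4$ thus multiplies it by a factor in $[1/2,3/2]$. The outputs of the two filters are therefore related by a strictly increasing piecewise linear map, which we absorb into the nonlinearity.

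In both cases the distance is at least $c_\kappa T^{-p/(1+\epsilon)}$, and $1/(1+\epsilon)\le1-e^{-C/\kappa}$. Finally, changing $v$ by a small multiple of $\sigma$ changes the normalized filter by at most $\sigma$ in $\ell^1$, and a disturbance can cancel such a change. Taking the better of the two constructions proves the theorem. ∎

## 5 DISCUSSION

Whether a finite alphabet identifies a monotone Wiener system depends on how fast the system forgets. For rational systems, $M$ levels suffice when $\sum_i\log(1/|\zeta_i|)\le\log M$, where the $\zeta_i$ are the poles. Minimizing the Lipschitz constant then recovers the entire impulse response. This gives a precise form to the observation in [1] that complexity control can replace order and delay selection.

Several limitations remain. The constant $\kappa_0$ supplied by the proof is very small, and the two constants in $e^{-\Theta(1/\kappa)}$ do not match. The exponent $1/40$ in Theorem 2 has not been optimized. The lower bound concerns open-loop inputs and uses filters that need not be rational. The main open question is the exact exponent for an individual rational system with $\Pi>1/2$, together with the gain from averaging when the disturbances are random.
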